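# A Short Proof of Local Stability for Adversarial Training Against Label Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

A defense that trains against a changing attacker needs a guarantee that training can settle. For FLORAL, a label poisoning defense based on support vector machines (SVMs), this guarantee is the main theorem of Bal, Cevher and Muehlebach (2025): the Stackelberg equilibrium is locally asymptotically stable for small step sizes. Their proof differentiates the projection step with respect to both the iterate and the labels. We give a self-contained proof from one Euclidean inequality and the fact that strict inequalities survive small perturbations. The argument covers every positive semi-definite kernel, ties among the multipliers, and the randomized attacker. Some nondegeneracy assumption is unavoidable, as we show by examples. Ours are weaker than those of the original proof and are necessary, so the argument proves stability in every instance in which it holds.

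## 1 Introduction

A classifier can be badly damaged by an adversary who changes only a few training labels. This is well documented for SVMs (Biggio et al., 2011; Xiao et al., 2012). FLORAL (Bal et al., 2025) responds by placing such an adversary inside the training loop. In each round an attacker flips the labels of points with large dual variables, and the model takes one projected gradient step on the resulting SVM dual.

Theorem 3.1 of Bal et al. (2025) says that this process, started near an equilibrium, stays near it and converges to it. Both the objective and the feasible set move with the labels, and the original proof tracks this movement quantitatively. It derives an active-set formula for the projection, differentiates an implicit multiplier in two variables, and bounds mixed second derivatives of the objective.

In this paper we show that none of these computations is needed. Near a suitable equilibrium, every available attack leaves the equilibrium fixed. A projected gradient step then either moves strictly closer to it in Euclidean distance or does not move at all. The theorem follows from these two facts. The underlying ideas are classical in fixed-point theory, and Section 3.3 attributes them.

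**Contributions.**

- We prove the stability theorem from two lemmas of a few lines each, for every step size below $2/\|K\|$, where $K$ is the Gram matrix. No lemma of the original paper and no convergence theorem is invoked.
- We show that the two conditions used in the proof are also necessary, which characterizes the stable equilibria of FLORAL.
- We give examples showing that the theorem needs hypotheses and that the maximum-norm estimates of the original proof can fail. Our argument avoids those estimates.

## 2 Problem Statement and Background

Fix labels $y\in\{\pm1\}^n$, a symmetric positive semi-definite Gram matrix $K\in\mathbb R^{n\times n}$, a constant $C\ge0$, integers $0\le k\le B\le n$, and a step size $\eta>0$. The symbol $\|\cdot\|$ denotes the Euclidean norm and its operator norm.

**The model.** For a label vector $\sigma\in\{\pm1\}^n$, let

$$
Q(\sigma)=\operatorname{diag}(\sigma)\,K\operatorname{diag}(\sigma),\qquad \mathcal S(\sigma)=\{\lambda\in[0,C]^n:\sigma^{\mathrm T}\lambda=0\}.
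$$

The SVM dual minimizes $\frac12\lambda^{\mathrm T}Q(\sigma)\lambda-\mathbf 1^{\mathrm T}\lambda$ over $\mathcal S(\sigma)$. This set is closed and convex and contains $0$. The Euclidean projection $P_\sigma(a)$ of $a\in\mathbb R^n$ onto it is characterized, among the points of $\mathcal S(\sigma)$, by the first-order condition

$$
\langle a-P_\sigma(a),\,q-P_\sigma(a)\rangle\le0\qquad\text{for all }q\in\mathcal S(\sigma).\tag{1}
$$

One training step is the map

$$
T_\sigma(\lambda)=P_\sigma\big(\lambda-\eta\,(Q(\sigma)\lambda-\mathbf 1)\big).
$$

By (1), the equation $T_\sigma(\lambda)=\lambda$ is the optimality condition of the dual. The fixed points of $T_\sigma$ are therefore the dual solutions, and they do not depend on $\eta$.

**The attacker.** A *top-$B$ set* of $\lambda\in\mathbb R^n$ is a set $J$ of $B$ indices with $\lambda_i\ge\lambda_j$ for all $i\in J$ and $j\notin J$. Let $\mathrm{LFlip}(\lambda)$ be the nonempty set of label vectors obtained from $y$ by flipping $k$ entries within some top-$B$ set of $\lambda$. A *run* of FLORAL is any sequence with $\lambda_0\in\mathbb R^n$ and

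$$
y_t\in\mathrm{LFlip}(\lambda_{t-1}),\qquad\lambda_t=T_{y_t}(\lambda_{t-1}),\qquad t\ge1.
$$

Runs thus include all outcomes of the attacker's random choices and all ways of breaking ties. The case $B=k$ is the exact best response analyzed by Bal et al. (2025).

**Equilibrium and stability.** As in that paper, $(\hat\lambda,\hat y)$ is a *Stackelberg equilibrium* if $\hat y\in\mathrm{LFlip}(\hat\lambda)$ and $T_{\hat y}(\hat\lambda)=\hat\lambda$. We then call $\hat\lambda$ an *equilibrium point*. The equilibrium is *locally asymptotically stable* if for every $\varepsilon>0$ there is $\delta>0$ such that every run satisfies

$$
\|\lambda_0-\hat\lambda\|_\infty<\delta\quad\Longrightarrow\quad\|\lambda_t-\hat\lambda\|_\infty<\varepsilon\ \text{ for all }t>0,\ \text{ and }\ \lambda_t\to\hat\lambda.\tag{2}
$$

The original theorem asserts (2) for small $\eta$. Its statement lists no further hypothesis, but its proof (Appendix A.3 there) takes $B=k$ and uses

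$$
\mathrm{LFlip}(\hat\lambda)=\{\hat y\}\qquad\text{and}\qquad\kappa_\lambda:=\|I-\eta Q(\hat y)\|_\infty<1.\tag{3}
$$

The first condition is assumed there, and the second is attributed to a small step size. With no hypothesis at all the assertion is false, as Examples 1 and 2 below show.

## 3 The Euclidean Approach

Although (2) is written in the maximum norm, we work with Euclidean distance and convert at the end. The Euclidean norm fits the problem in two ways.

1. *It suits every projection.* Each $P_\sigma$ is nonexpansive in this norm, whichever constraints are active.
2. *It does not see the labels.* Since $\operatorname{diag}(\sigma)$ is orthogonal, each $Q(\sigma)$ has the same eigenvalues as $K$.

One Lyapunov function therefore serves for all label vectors, and we never compare the steps taken under two different ones.

### 3.1 Stability Analysis

We need one fact about the attacker and one about the model.

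**Lemma 1** (No new attacks nearby). *For every $\lambda\in\mathbb R^n$, the inclusion $\mathrm{LFlip}(\lambda')\subseteq\mathrm{LFlip}(\lambda)$ holds for all $\lambda'$ sufficiently close to $\lambda$.*

*Proof.* Given in Appendix A.1.

**Lemma 2** (One step). *Suppose $\eta\|K\|<2$. For all $\sigma\in\{\pm1\}^n$ and $\lambda,\lambda'\in\mathbb R^n$,*

$$
\|T_\sigma(\lambda)-T_\sigma(\lambda')\|\le\|(I-\eta Q(\sigma))(\lambda-\lambda')\|\le\|\lambda-\lambda'\|.
$$

*If the two outer terms are equal, then $T_\sigma(\lambda)-T_\sigma(\lambda')=\lambda-\lambda'$.*

*Proof.* Given in Appendix A.2.

**Theorem 3.1** (Local asymptotic stability). *Suppose $\eta\|K\|<2$. A Stackelberg equilibrium $(\hat\lambda,\hat y)$ is locally asymptotically stable if*

- **(H1)** *$T_\sigma(\hat\lambda)=\hat\lambda$ for every $\sigma\in\mathrm{LFlip}(\hat\lambda)$, and*
- **(H2)** *some neighborhood of $\hat\lambda$ contains no other equilibrium point.*

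*If either condition fails, the equilibrium is not locally asymptotically stable for any step size.*

*Proof (sketch).* Near $\hat\lambda$, Lemma 1 and (H1) show that every map a run can apply fixes $\hat\lambda$. By Lemma 2 the distance to $\hat\lambda$ never increases. At a cluster point some admissible step preserves this distance, so that point is an equilibrium point, and by (H2) it is $\hat\lambda$. Appendix A.3 contains the full argument.

### 3.2 The Original Setting

If the attacker's response at $\hat\lambda$ is unique, (H1) is just the definition of equilibrium. If $K$ is nonsingular and $\eta\|K\|<2$, then

$$
\rho:=\|I-\eta K\|<1.
$$

By Lemma 2 each $T_\sigma$ is then a $\rho$-contraction and has at most one fixed point. There are thus finitely many equilibrium points, so (H2) holds. Nonsingularity is automatic for the RBF kernel on distinct inputs, whose Gram matrix is positive definite (Micchelli, 1986).

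These cases contain the setting of the original proof. Indeed, $\kappa_\lambda$ bounds the spectral radius of $I-\eta Q(\hat y)$, so (3) gives $0<\eta\mu<2$ for every eigenvalue $\mu$ of $K$. In this setting even the cluster point argument can be dropped.

**Corollary 1.** *Let $(\hat\lambda,\hat y)$ be a Stackelberg equilibrium with $\mathrm{LFlip}(\hat\lambda)=\{\hat y\}$. If $K$ is nonsingular and $\eta\|K\|<2$, then the equilibrium is locally asymptotically stable, with $\|\lambda_t-\hat\lambda\|\le\rho^t\|\lambda_0-\hat\lambda\|$ for runs starting near $\hat\lambda$. In particular, this holds under (3).*

*Proof.* By Lemma 1 the attacker plays $\hat y$ throughout some open ball of radius $r$ about $\hat\lambda$. By Lemma 2, a step from this ball multiplies the distance to $\hat\lambda$ by at most $\rho<1$, so it stays in the ball. Take $\delta=\min\{\varepsilon,r\}/\sqrt n$. ∎

Appendix A.4 describes what happens when the response is unique but (H2) is not assumed.

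### 3.3 Related Work

**Label poisoning and decision-dependent training.** The algorithm and the stability statement are due to Bal et al. (2025), whose proof is the only earlier one we know. The observation that a unique best response is locally constant is also theirs, and Lemma 1 is its set-valued form. Related iterations arise in performative prediction (Perdomo et al., 2020) and in optimization with decision-dependent constraints (Wang et al., 2025). The convergence results there assume strong convexity and a Lipschitz response, whereas the top-$k$ response is discontinuous. Burges and Crisp (1999) note that the SVM dual can have several solutions even when the primal has only one, which is the phenomenon behind Example 1.

**Fixed-point iterations.** The Euclidean analysis of projected gradient descent goes back to Goldstein (1964) and Levitin and Polyak (1966). Lemma 2 is a quadratic instance of standard facts about averaged maps (Bauschke and Combettes, 2017). The cluster point step is the usual invariance argument of Lyapunov theory (LaSalle, 1976).

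The closest general results concern switching among finitely many such maps. Building on Elsner et al. (1992) and Bauschke and Noll (2014), Tam (2018) and Dao and Tam (2019) prove local convergence for state-dependent switching near a *strong fixed point*. That notion is our (H1), and Dao and Tam use a largest-entries selection rule for sparsity constraints. Once FLORAL is recognized as such an iteration, the sufficiency part of Theorem 3.1 can also be deduced from their results.

The direct proof omits two parts of that route. Because the gradient is affine, one inequality replaces the calculus of averaged compositions. Because isolation is necessary anyway, we do not need the switching theorem, which shows that a cluster point is fixed by *every* map used infinitely often. A single map suffices.

## 4 Examples

The following instances can be checked by hand.

**Example 1: a unique attack is not enough.** Take the linear kernel on the scalar inputs $(-1,-1,1,1)$, with $y=(1,-1,1,1)$, $C=1$ and $B=k=1$. For $|s|<0.1$, let

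$$
\lambda(s)=(0.4+s,\ 0.1-s,\ 0.3,\ 0.2).
$$

The first entry is strictly largest, so the only response is $\hat y=(-1,-1,1,1)$, and $Q(\hat y)=\mathbf 1\mathbf 1^{\mathrm T}$. Each $\lambda(s)$ lies in $\mathcal S(\hat y)$ and has zero gradient, so the run starting there is constant. Hence the equilibrium at $\lambda(0)$ violates (2) for every $\eta$, although its entries are distinct. Here (H1) holds and (H2) fails.

**Example 2: randomization can destroy stability.** Take $K=\operatorname{diag}(\frac14,\frac13,\frac12,1)$, $y=(1,1,1,-1)$, $C=5$ and $k=1$. The point $\hat\lambda=(4,3,2,1)$ has zero gradient and is feasible for $\hat y=(-1,1,1,-1)$. For $B=1$ and $\eta<2$ it is stable by Corollary 1.

For $B=2$, a uniformly random attacker near $\hat\lambda$ plays $\sigma=(1,-1,1,-1)$ with probability $\frac12$. Since $\sigma^{\mathrm T}\hat\lambda=2$, every point of $\mathcal S(\sigma)$ is at maximum-norm distance at least $\frac12$ from $\hat\lambda$. Thus (2) fails for every $\eta$. Here (H2) holds and (H1) fails.

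**Example 3: stability despite ties or randomization.** Keep $y$, $C$ and $k$ from Example 2, and take $K=\operatorname{diag}(\frac12,\frac12,1,1)$ and $\hat\lambda=(2,2,1,1)$. For $B\in\{1,2\}$ the attacker may flip either of the first two labels. In both cases $\hat\lambda$ is feasible and has zero gradient. Theorem 3.1 gives stability for $\eta<2$, although (3) fails.

**Example 4: why we avoid the maximum norm.** For every index $i$,

$$
\kappa_\lambda\ge1+\eta\Big(\sum_{j\ne i}|K_{ij}|-K_{ii}\Big).
$$

So $\kappa_\lambda<1$ requires $K$ to be strictly diagonally dominant, however small $\eta$ is. For the RBF kernel this fails as soon as one point has two neighbors with kernel value at least $\frac12$.

The original Lemma 1 also treats the projection as nonexpansive in the maximum norm, which it need not be. For $\sigma=(1,1,-1)$ and $C=3$, the map $P_\sigma$ equals $I-\sigma\sigma^{\mathrm T}/3$ near $(1,1,2)$. It sends the direction $(1,-1,1)$ to $(\frac43,-\frac23,\frac23)$.

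**Limitations.** Like the original theorem, ours is local and assumes exact projections. We do not treat the separate global proposition in Appendix A.4 of Bal et al. (2025). Necessity refers to stability along every run, and we do not characterize the weaker property of almost sure convergence.

## 5 Conclusion

The local stability of FLORAL follows from monotonicity of the Euclidean distance to the equilibrium, with no sensitivity analysis of the projection. The same argument identifies the stable equilibria as the isolated ones that every admissible attack leaves fixed. Example 2 shows how easily a randomized attacker breaks the latter condition. For $B>k$, it would therefore be useful to study stationary distributions of the iterates.

## Appendix A. Proofs for the Stability Analysis

Sections A.1–A.3 form the complete proof of Theorem 3.1. Section A.4 is a supplement.

### A.1 Proof of Lemma 1

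For $\lambda'$ close enough to $\lambda$, each of the finitely many strict inequalities $\lambda_i<\lambda_j$ also holds for $\lambda'$. Equivalently, $\lambda'_i\ge\lambda'_j$ implies $\lambda_i\ge\lambda_j$. Every top-$B$ set of $\lambda'$ is therefore a top-$B$ set of $\lambda$. ∎

### A.2 Proof of Lemma 2

Put $A=I-\eta Q(\sigma)$, $v=\lambda-\lambda'$ and $w=T_\sigma(\lambda)-T_\sigma(\lambda')$. The matrix $A$ is symmetric with eigenvalues in $(-1,1]$. Expanding $v$ in an orthonormal eigenbasis gives $\|Av\|\le\|v\|$, with equality only if $Av=v$.

The points $T_\sigma(\lambda)$ and $T_\sigma(\lambda')$ are the projections of two points whose difference is $Av$. Apply (1) to each projection, with the other one as $q$, and add. This gives $\|w\|^2\le\langle w,Av\rangle$, which is the first inequality in

$$
\|w\|^2+\|w-Av\|^2\le\|Av\|^2\le\|v\|^2.\tag{4}
$$

Hence $\|w\|\le\|Av\|\le\|v\|$. If $\|w\|=\|v\|$, then (4) forces $w=Av$ and $\|Av\|=\|v\|$, so $w=Av=v$. ∎

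### A.3 Proof of Theorem 3.1

Assume (H1) and (H2). By Lemma 1 and (H2), there is an open Euclidean ball $U$ of radius $r$ about $\hat\lambda$ on which $\mathrm{LFlip}(\lambda)\subseteq\mathrm{LFlip}(\hat\lambda)$ and which contains no other equilibrium point. Given $\varepsilon>0$, put $\delta=\min\{\varepsilon,r\}/\sqrt n$. Consider a run with $\|\lambda_0-\hat\lambda\|_\infty<\delta$, and write $d_t=\|\lambda_t-\hat\lambda\|$. Then $d_0<\min\{\varepsilon,r\}$.

**Stability.** If $\lambda_{t-1}\in U$, then $y_t\in\mathrm{LFlip}(\hat\lambda)$, so $T_{y_t}$ fixes $\hat\lambda$ by (H1). Lemma 2 gives $d_t\le d_{t-1}$. By induction the run stays in $U$, and $\|\lambda_t-\hat\lambda\|_\infty\le d_t\le d_0<\varepsilon$ for all $t$.

**Convergence.** The nonincreasing sequence $d_t$ has a limit $d<r$. The run is bounded and there are finitely many label vectors, so along some subsequence $\lambda_{t_j}\to\lambda^\star$ and $y_{t_j+1}=\sigma$ is constant. Lemma 1 at $\lambda^\star$ gives $\sigma\in\mathrm{LFlip}(\lambda^\star)$. The map $T_\sigma$ fixes $\hat\lambda$ and is continuous by Lemma 2, so

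$$
\|T_\sigma(\lambda^\star)-T_\sigma(\hat\lambda)\|=\lim_j d_{t_j+1}=d=\lim_j d_{t_j}=\|\lambda^\star-\hat\lambda\|.
$$

The equality case of Lemma 2 yields $T_\sigma(\lambda^\star)=\lambda^\star$. Thus $\lambda^\star$ is an equilibrium point in $U$. By the choice of $U$ it equals $\hat\lambda$, so $d=0$ and (2) holds.

**Necessity.** Let $\eta>0$ be arbitrary, and recall from Section 2 that the fixed points of $T_\sigma$ do not depend on it. If (H1) fails for $\sigma$, some run has $\lambda_0=\hat\lambda$ and $\lambda_1=T_\sigma(\hat\lambda)\ne\hat\lambda$. It violates (2) for $\varepsilon=\|\lambda_1-\hat\lambda\|_\infty$ and every $\delta$. If (H2) fails, other equilibrium points lie arbitrarily close to $\hat\lambda$. Each gives a constant run, which does not converge to $\hat\lambda$. ∎

### A.4 Convergence Without Isolation

**Proposition 1.** *Let $(\hat\lambda,\hat y)$ be a Stackelberg equilibrium with $\mathrm{LFlip}(\hat\lambda)=\{\hat y\}$, and suppose $\eta\|K\|<2$. For every $\varepsilon>0$, each run starting close enough to $\hat\lambda$ stays within $\varepsilon$ of it and converges to an equilibrium point $\lambda^\star$ with $Q(\hat y)\lambda^\star=Q(\hat y)\hat\lambda$. Moreover, (H2) holds exactly when the SVM dual with labels $\hat y$ has a unique solution.*

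*Proof.* Choose $U$ from Lemma 1 alone, so that the attacker plays $\hat y$ throughout $U$. The stability and convergence steps of Section A.3 use (H2) only to identify $\lambda^\star$ with $\hat\lambda$. The run therefore stays in $U$, stays within $\varepsilon$ of $\hat\lambda$, and has a cluster point $\lambda^\star\in U$ fixed by $T_{\hat y}$. By Lemma 2, $\|\lambda_t-\lambda^\star\|$ is nonincreasing, so it tends to zero.

For the pair $\lambda^\star,\hat\lambda$ we have $w=v$ in (4). Hence $Av=v$, that is, $Q(\hat y)(\lambda^\star-\hat\lambda)=0$.

Finally, the equilibrium points in $U$ are exactly the dual solutions for $\hat y$ that lie in $U$. The solution set is convex, so $\hat\lambda$ is isolated in it if and only if it is the only solution. ∎
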